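\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{construction}{Construction}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\title{The Pareto Frontier of Simultaneous Blackwell Approachability}
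\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In imbalanced simultaneous Blackwell approachability, introduced by \cite{HTY26b} for online recalibration, a learner uses one sequence of actions to approach $m$ sets at $m$ different rates. We determine which tradeoffs between these rates can arise. Our results cover every semialgebraic instance, including all finite games with polyhedral targets.

We prove that the vectors $\gamma$ for which the $m$ cumulative errors can be held to $\widetilde O(T^{\gamma_1}),\dots,\widetilde O(T^{\gamma_m})$ throughout $T$ rounds form a finite union of rational polytopes. This region can be computed from the instance, and it describes every achievable vector of error bounds up to polylogarithmic factors. Conversely, every upward closed finite union of rational polytopes in $[0,1]^m$ that contains Blackwell's point $(\frac12,\dots,\frac12)$ is the region of some instance. The main step shows that every lower bound has a certificate, tight up to logarithms, whose description has size independent of $T$. As an application, the optimal recalibration tradeoff is polyhedral and computable for any fixed collection of semialgebraic losses and calibration tests.
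\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Online learning problems often have several objectives with different tolerances. In online recalibration \cite{KE17,OKS24}, a learner corrects a given predictor so that it becomes calibrated, while adding as little loss as possible. Hu, Tian, and Yang \cite{HTY26b} obtained cumulative calibration error $O(T^{2/3})$ together with cumulative excess loss $O(T^{1/3})$, and proved a matching lower bound. Their algorithm comes from a general framework, which is the subject of this paper. We state it in finite dimension, allowing general contexts and outcomes.

\begin{problem}[Imbalanced simultaneous approachability]\label{prob:main}
An instance consists of a context set $\cQ$, an outcome set $\cY$, a compact convex action set $\cA_q\subset\R^n$ for each $q\in\cQ$, and $m$ objectives. Objective $i$ has a compact set of distinguishers $\cU^{(i)}\subset\R^{n_i}$ and a bounded payoff $v^{(i)}(a,q,y)\in\R^{n_i}$ that is affine in $a$. All sets are nonempty. In round $t$ the learner sees $q_t$, chooses $a_t\in\cA_{q_t}$, and then sees $y_t$. It aims to control all of the \emph{excesses}
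\[
X^{(i)}_t:=\max_{u\in\cU^{(i)}}\Big\langle u,\sum_{s\le t}v^{(i)}(a_s,q_s,y_s)\Big\rangle .
\]
The instance is \emph{semialgebraic} if $\cQ$, $\cY$, the sets $\cU^{(i)}$, and the graphs of $q\mapsto\cA_q$ and of the $v^{(i)}$ are finite Boolean combinations of polynomial inequalities.
\end{problem}

We scale payoffs so that $|\ip{u}{v^{(i)}}|\le1$ on $\cU^{(i)}$. After adding a constant payoff coordinate, an excess can express the tolerances $\varepsilon^{(i)}$ of \cite{HTY26b}, or $t$ times the distance from the average payoff to a compact convex target.

\begin{definition}[Exponent region]\label{def:region}
A budget $R\in[1,\infty)^m$ is \emph{$T$-feasible} if some learner guarantees $X_t^{(i)}\le R_i$ for all $i\in[m]$, all $t\le T$, and all sequences of contexts and outcomes. The \emph{exponent region} is the set of $\gamma\in[0,1]^m$ for which there are $T$-feasible budgets with $R_i\le T^{\gamma_i+o(1)}$ as $T\to\infty$. The instance is \emph{approachable} if there are $T$-feasible budgets with every $R_i=o(T)$.
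\end{definition}

It suffices to consider deterministic learners. By Jensen's inequality, a randomized learner that meets a budget in expectation can be replaced by its mean.

Blackwell's theorem \cite{Bla56} says that the region of an approachable instance contains $\frac12\one$. For two objectives, Corollary 1 of \cite{HTY26b} gives budgets of order $(\eta T+\eta^{-1},\,\eta T)$ for a step size $\eta$, plus the regrets of two auxiliary learners. These are upper bounds. They leave open what the best tradeoff of a given instance is, and whether it is described by exponents at all.

\subsection{Our results}

Our main result describes the optimal tradeoff of every semialgebraic instance. We write $T^\gamma$ for the vector $(T^{\gamma_1},\dots,T^{\gamma_m})$.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:inf1}
The exponent region $\Gamma$ of a semialgebraic instance is a finite union of rational polytopes. For each $\gamma\in\Gamma$, a budget $\widetilde O(T^\gamma)$ is $T$-feasible. Every $T$-feasible budget is $\Omega(T^\gamma)$ for some $\gamma\in\Gamma$. There is an algorithm that computes $\Gamma$ from the instance.
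\end{theorem}

Thus the Pareto frontier consists of finitely many flat pieces, even when the payoffs and targets are curved. One can also decide, for example, whether adding a new objective worsens the exponents of the existing ones.

Our second result shows that there are no further constraints. Call $\Gamma\subseteq[0,1]^m$ \emph{upward closed} if $\gamma\in\Gamma$ and $\gamma\le\gamma'\le\one$ imply $\gamma'\in\Gamma$.

\begin{theorem}[Informal, see Theorem~\ref{thm:converse}]\label{thm:inf2}
The exponent regions of approachable semialgebraic instances are exactly the upward closed finite unions of rational polytopes in $[0,1]^m$ that contain $\frac12\one$.
\end{theorem}

In particular, one cannot always interpolate between two guarantees. There is an instance in which $(\frac15,\frac12)$ and $(\frac12,\frac15)$ are attainable, but no pair with both exponents below $\frac12$ is. Table~\ref{tab:comparison} compares these results with earlier work.

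\begin{table}[t]
\centering
\begin{tabular}{lcl}
\toprule
\textbf{Work} & \textbf{Objectives} & \textbf{Conclusion}\\
\midrule
\cite{Bla56} & $1$ & excess is $O(\sqrt T)$ or $\Omega(T)$\\
\cite{MP13} & $1$ & conditions for $O(1)$ and for $\Theta(\sqrt T)$ (sampled payoffs)\\
\cite{HTY26a,HTY26b} & $m$ & upper bounds from an oracle and regret minimizers\\
\midrule
Theorems~\ref{thm:main},~\ref{thm:converse} & $m$ & all optimal tradeoffs, up to logarithms (semialgebraic)\\
\bottomrule
\end{tabular}
\caption{Results on rates of approachability.}\label{tab:comparison}
\end{table}

Corollary~\ref{cor:recal} applies Theorem~\ref{thm:inf1} to recalibration with any fixed number of classes. It covers, for instance, the joint tradeoff between binned confidence calibration error, excess Brier loss, and excess classification error.

\begin{remark}[Scope]
The instance is fixed while $T$ grows, and the constants and powers of $\log T$ depend on it. In particular, our results do not contain the $T^{2/3}$ calibration bound of \cite{HTY26b}, whose grid grows with $T$. We make no claim of computational efficiency. Finally, our budgets must hold at every $t\le T$, as is needed when the horizon is unknown. If some context has all payoffs equal to zero, this is the same as requiring them only at $t=T$. We do not otherwise treat that weaker requirement.
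\end{remark}

\subsection{Technical overview}

For each fixed $T$ the feasible budgets form a semialgebraic set. Its description grows with $T$, so this says nothing about asymptotics. We replace it by an approximate description of bounded size.

\textbf{Convex potentials.} The oracle of \cite{HTY26b} answers one mixture $w$ of distinguishers. We instead ask for an action that answers a random mixture with mean $w$, and we pay for the difference with the Jensen gap of a convex function $h$. A budget is feasible, up to a factor of two, exactly when some bounded $h$ pays for all such requests (Lemma~\ref{lem:duality}). This removes the $T$ rounds of play, but it quantifies over functions.

\textbf{Obstructions.} A lower bound is certified by a region, each point of which is the mean of a request that is expensive relative to its spread. The region may be a thin neighborhood of a curved surface, so we use \emph{boxes}: images of rectangles, of any aspect ratio, under maps whose derivative is nearly constant. Each box has an explicit convex potential, and comparison with this potential rules out every small $h$.

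\textbf{Finding an obstruction in boundedly many steps.} If no small $h$ exists, the minimax theorem gives a distribution of requests on which all convex Lipschitz functions have small gap. We cover their means by polylogarithmically many boxes and select one with large mass. Its potential shows that most of the requests fit its shape. We discard the others, which shrinks the set of means, and repeat.

The difficulty is that each repetition increases the algebraic complexity, and the boxes may keep shrinking. We group the widths of a box into blocks separated by large ratios. When the volume decreases only slightly, the directions belonging to each block barely move. Then either the smaller box is already an obstruction, or some block hides a further large ratio. A smoothing argument limits all later loss of volume in terms of that ratio, and this lets us split the block. In dimension $d$ there can be at most $d-1$ splits (Proposition~\ref{prop:core}).

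The existence of an obstruction of bounded complexity is a semialgebraic condition on $(R,T)$. On a logarithmic scale, every such condition is polyhedral up to bounded error.

\subsection{Related work}

\textbf{Rates of approachability.} The reduction from approachability to regret minimization is due to \cite{ABH11}, and \cite{HTY26a,HTY26b} extend it to several sets. The authors of \cite{DMM24} show that it need not preserve the optimal coefficient of $\sqrt T$. Mannor and Perchet \cite{MP13} give geometric conditions for fast and slow approach of a single set, measured by the expected distance of sampled payoffs.

\textbf{Repeated games.} Approachability is dual to repeated games with incomplete information \cite{AM95}, where several speeds of convergence are known \cite{Zam71,MSZ15}. Sandomirskiy \cite{San15} gives nearly complementary conditions for bounded and $\sqrt T$ growth in almost-fair games. Our Lemma~\ref{lem:duality} is a stationary form of this classical duality, and its one-round quantity appears in the recursion of \cite{Gen15}. Bewley and Kohlberg \cite{BK76} used semialgebraic geometry to obtain rational exponents in stochastic games. There the value solves a finite system of equations, whereas here the unknown is a function.

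\textbf{Pareto frontiers.} Unequal guarantees have been studied for experts \cite{EKMW08,Koo13,SNL14}, for bandits \cite{Lat15}, and for recalibration and calibeating \cite{OKS24,CHJL26}. Each of these works analyzes a particular problem. Our aim is closer to the classification of finite partial monitoring games \cite{BFP14}.

\section{Preliminaries}\label{sec:prelims}

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\ball$ for its closed unit ball, and $\dd\Phi$ for a Jacobian. Inequalities between vectors and logarithms of vectors are coordinatewise. The Bregman divergence is $D_g(w'\|w):=g(w')-g(w)-\ip{\nabla g(w)}{w'-w}$. A \emph{test function} is a convex, $C^1$, $1$-Lipschitz function on $\R^d$.

\textbf{Tameness.} A set has \emph{complexity} at most $c$ if it is a Boolean combination of at most $c$ polynomial inequalities, of degree at most $c$, in at most $c$ variables. The coefficients are arbitrary reals. The complexity of a function is that of its graph.

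Sections~\ref{sec:boxes} and~\ref{sec:obstructions} involve a sufficiently small parameter $\tau>0$, which will be about $1/T$. Constants in $O(\cdot)$ depend only on dimensions, on the fixed body $W$ below, and on the constants in the hypotheses. They never depend on $\tau$. A set or function is \emph{tame} if it has complexity $O(1)$. We put $\Lambda:=\log(1/\tau)$ and write $a\lesssim b$ for $a\le\Lambda^{O(1)}b$.

We use the following standard facts \cite{vdD98,BPR06}. The complexity bounds in them are computable.
\begin{enumerate}
\item A set defined from tame sets by a first-order formula of bounded length, with arbitrary real parameters, is tame.
\item A tame family of nonempty sets has a tame choice function.
\item Up to a tame null set, the domain of a tame function is a union of $O(1)$ tame open cells on which it is $C^2$. The fibers of a cell in the last coordinate are intervals.
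\item On any line, a tame real function has $O(1)$ monotone pieces. Hence $\int|\nabla f|=O(1)$ if $f$ is tame and its domain and values are bounded by $O(1)$.
\end{enumerate}

\textbf{Logarithmic images.} The next fact is a known consequence of resolution of singularities; compare \cite{Ale13}. We include its derivation.

\begin{lemma}\label{lem:log}
If $\cS\subseteq[1,\infty)^k$ is nonempty and semialgebraic, then $\log\cS$ is at finite Hausdorff distance from a finite union of rational polyhedral cones.
\end{lemma}
\begin{proof}
Let $Z$ be the closure of the set of coordinatewise reciprocals of points of $\cS$. By uniformization and monomialization \cite[Theorem 0.1 and Section 4]{BM88}, $Z$ is the image of a compact analytic manifold under an analytic map $\pi$ with the following property. On each component where $\pi_1\cdots\pi_k\not\equiv0$, every $\pi_i$ is locally a monomial times a nonvanishing function. Cover these components by finitely many such coordinate cubes $[-1,1]^e$. On each cube, $-\log\pi(x)=A(-\log|x_l|)_{l\in[e]}+O(1)$ for a nonnegative integer matrix $A$. Take the cones generated by the columns of these matrices.
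\end{proof}

\textbf{Barriers.} Every convex body $W\subset\R^d$ has a self-concordant barrier $F$ \cite{NN94,Nes04}. Put $\|\Delta\|_x^2:=\Delta^\top\nabla^2F(x)\Delta$ and $\cE_x(r):=\{w:\|w-x\|_x\le r\}$. We need these properties.
\begin{enumerate}
\item $\cE_x(r)$ lies in the interior of $W$ for $r<1$.
\item For $w\in\cE_x(\frac12)$, the norms $\|\cdot\|_w$ and $\|\cdot\|_x$ agree within a factor of $2$.
\item $D_F(w\|x)\ge r-\log(1+r)$, where $r=\|w-x\|_x$.
\item Let $W_\tau$ be $W$ shrunk by the factor $1-\tau$ about a fixed interior point. Then $F$ varies by $O(\Lambda)$ on $W_\tau$, and $\|\Delta\|_x=O(|\Delta|/\tau)$ for $x\in W_\tau$.
\end{enumerate}

\section{Convex Potentials}\label{sec:potentials}

In this section we reduce feasibility to a one-round condition. Place the sets $\cU^{(i)}$ in separate blocks of coordinates, and let $W$ be the convex hull of their union and the origin. Let $v_R:=(v^{(1)}/R_1,\dots,v^{(m)}/R_m)$, and let $S_t$ be the sum of the first $t$ payoffs $v_R$. Then $R$ is $T$-feasible exactly when the learner can keep $\max_{w\in W}\ip{w}{S_t}\le1$ for $t\le T$. We identify the span of $W$ with $\R^d$, so that $W$ has nonempty interior. The case $d=0$ is trivial, and we exclude it.

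Put $J:=n+1$. A \emph{splitting} is a list $M=(p_j,w_j)_{j\in[J]}$ of probabilities summing to one and points. Its \emph{mean} is $w=\sum_jp_jw_j$. For a splitting in $W$, define
\[
\gap_h(M):=\sum_jp_jh(w_j)-h(w),\qquad
G_R(M):=\sup_{q\in\cQ}\ \min_{a\in\cA_q}\ \sum_jp_j\sup_{y\in\cY}\ip{w_j}{v_R(a,q,y)}.
\]
Uniformly in $R\ge\one$, the \emph{gain} $G_R$ is bounded, and moving the points from $w_j$ to $w_j'$ changes it by $O(\sum_jp_j|w_j-w_j'|)$. For a semialgebraic instance it is jointly semialgebraic in $(R,M)$.

\begin{lemma}\label{lem:duality}
\begin{enumerate}
\item[(a)] If $R$ is $T$-feasible, then some convex $h:W\to[0,1]$ has $\gap_h\ge G_R-1/T$.
\item[(b)] If $P\ge1$ and some convex $h:W\to[0,P]$ has $\gap_h\ge G_R-P/T$, then $2PR$ is $T$-feasible.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix a learner that meets the budget. Let $h_t(w)$ be the supremum of $\ip wS$ over all cumulative payoffs $S$ it can reach in at most $t$ rounds. Then $h_t$ is convex, $h_0=0$, and $0\le h_t\le1$ for $t\le T$. Take $t<T$, a history leading to such an $S$, a context $q$, and the learner's reply $a$. For each $j$,
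\[
h_{t+1}(w_j)\ge\ip{w_j}{S}+\sup_y\ip{w_j}{v_R(a,q,y)}.
\]
Averaging over $j$ and taking suprema gives $\sum_jp_jh_{t+1}(w_j)\ge h_t(w)+G_R(M)$. Sum over $0\le t<T$ and set $h:=\frac1T\sum_{t=1}^Th_t$.

(b) Let $h^*(S):=\sup_{w\in W}\{\ip wS-h(w)\}$. Given $S$ and $q$, we claim that some $a\in\cA_q$ satisfies
\begin{equation}\label{eq:step}
\ip wS+\sup_y\ip w{v_R(a,q,y)}-h(w)\le h^*(S)+P/T\qquad\text{for all }w\in W.
\end{equation}
Each $w$ defines a compact convex set of actions in $\R^n$. By Helly's theorem, it suffices to satisfy \eqref{eq:step} at any $J$ points $w_j$. By the minimax theorem, it suffices to satisfy any one average of these $J$ inequalities. The average corresponds to a splitting $M$ with some mean $w$, and the minimum of its left side is at most
\[
\ip wS-h(w)+G_R(M)-\gap_h(M)\le h^*(S)+P/T.
\]
This proves the claim. Since $h^*(0)\le0$, playing these actions keeps $h^*(S_t)\le P$ for $t\le T$. Hence $\ip w{S_t}\le2P$ on $W$.
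\end{proof}

\section{Curved Boxes}\label{sec:boxes}

In this section we introduce the regions that will certify lower bounds. Let $K:=(2d)^d$, and let $\eta>0$ be a sufficiently small constant depending only on $d$.

\begin{definition}[Box]\label{def:box}
Let $\rho_1\ge\dots\ge\rho_d>0$, and put $Q:=\prod_i[-\rho_i,\rho_i]$ and $Q^+:=\prod_i(-2\rho_i,2\rho_i)$. A \emph{box} with widths $\rho$ is a set $B=\Phi(Q)$, together with a $C^2$ \emph{chart} $\Phi:Q^+\to\R^d$ such that
\[
\|\dd\Phi\|\le K,\qquad\|(\dd\Phi)^{-1}\|\le K,\qquad\|\partial_i\,\dd\Phi\|\le\eta/\rho_i\quad(i\in[d]).
\]
Its \emph{core} is $\Phi(Q/2)$, and its \emph{size} is $|B|:=\prod_i\rho_i$. It is tame if $\Phi$ is tame.
\end{definition}

The Jacobian varies by $O(\eta)$, so $\Phi$ is bi-Lipschitz and $B$ has volume $\Theta(|B|)$. The \emph{normalized coordinates} of a point $w=\Phi(z)$ are $\zeta:=(z_i/\rho_i)_i$. The \emph{components} of a vector $\Delta$ at $w$ are $\xi:=\dd\Phi(z)^{-1}\Delta$. We measure $\Delta$ by
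\[
N_B(w,\Delta):=\sum_i\frac{\xi_i^2}{\rho_i+|\xi_i|}.
\]

\subsection{The potential of a box}

Let $H(z):=\sum_i\sqrt{\rho_i^2+z_i^2}$. The next lemma shows that $H$ stays convex after the change of coordinates, and that it absorbs the error of linearizing the chart.

\begin{lemma}\label{lem:box}
The restriction of $\Phi$ to $Q$ extends to a bi-Lipschitz $C^2$ diffeomorphism of $\R^d$ with the following properties. Here $z\in Q$, $w=\Phi(z)$, and $\Delta=\dd\Phi(z)\xi$ are arbitrary, and all constants depend only on $d$.
\begin{enumerate}
\item[(a)] The function $h_B:=H\circ\Phi^{-1}$ is convex and $O(1)$-Lipschitz, and $D_{h_B}(w+\Delta\|w)=\Theta(N_B(w,\Delta))$.
\item[(b)] For every test function $g$ there are convex, $C^1$, $O(1)$-Lipschitz functions $f_1,f_2$, independent of $z$ and $\xi$, with
\[
D_g(w+\Delta\|w)\le D_{f_1}(z+\xi\|z),\qquad D_g(z+\xi\|z)\le D_{f_2}(w+\Delta\|w).
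\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi(z):=\Phi(z)-\dd\Phi(0)z$. Then $\|\dd\phi\|=O(\eta)$, and $|\partial_i\partial_l\phi|\le\eta/\sqrt{\rho_i\rho_l}$ by symmetry of second derivatives. Fix a smooth $\chi:\R\to[-\frac32,\frac32]$ that is the identity on $[-1,1]$ and is locally constant outside $[-3,3]$. Define the extension by
\[
\Phi(z):=\dd\Phi(0)z+\phi\big((\rho_i\chi(z_i/\rho_i))_i\big).
\]
Its Jacobian is within $O(\eta)$ of $\dd\Phi(0)$ everywhere, so it is a bi-Lipschitz diffeomorphism. By the chain rule and Cauchy--Schwarz,
\[
|\dd^2\Phi(z)[\xi,\xi]|\le O(\eta)\sum_{i:\,|z_i|\le3\rho_i}\xi_i^2/\rho_i\le O(\eta)\,\xi^\top\nabla^2H(z)\xi .
\]
Taylor's formula with integral remainder now gives, for all $z,z'\in\R^d$,
\begin{equation}\label{eq:lin}
|\Phi(z')-\Phi(z)-\dd\Phi(z)(z'-z)|\le O(\eta)\,D_H(z'\|z).
\end{equation}
Take any $z\in\R^d$, and put $z':=\Phi^{-1}(w+\Delta)$. Then \eqref{eq:lin} yields
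\begin{equation}\label{eq:lin2}
|z'-z-\xi|\le O(\eta)\,D_H(z'\|z).
\end{equation}
We have $D_{h_B}(w+\Delta\|w)=H(z')-H(z)-\ip{\nabla H(z)}\xi$, and $H$ is $\sqrt d$-Lipschitz. By \eqref{eq:lin2}, both this quantity and $D_H(z+\xi\|z)$ equal $(1\pm O(\eta))D_H(z'\|z)$. In particular $D_{h_B}\ge0$ everywhere, so $h_B$ is convex. For $z\in Q$, integrating $\nabla^2H$ gives $D_H(z+\xi\|z)=\Theta(N_B(w,\Delta))$. This proves (a).

For (b), take $f_1:=g\circ\Phi+H$ and $f_2:=g\circ\Phi^{-1}+h_B$. Since $g$ is $1$-Lipschitz, \eqref{eq:lin} and \eqref{eq:lin2} give the two inequalities for all $z\in\R^d$. Their left sides are nonnegative, so $f_1$ and $f_2$ are convex.
\end{proof}

We also need to compare nested boxes. Primes denote the data of $B'$. Write $B'\preceq B$ if $B'\subseteq B$ and $\zeta$ is an $O(1)$-Lipschitz function of $\zeta'$ on $B'$. This relation is transitive along chains of bounded length.

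\begin{lemma}\label{lem:nested}
Suppose $B'\preceq B$ and $|B|\le\kappa|B'|$. Then $\rho_i'=O(\rho_i)$ and $\rho_i=O(\kappa\rho_i')$ for all $i$. At every point of $B'$, the matrices defined by $\xi=U\xi'$ and $\xi'=V\xi$ satisfy
\[
|U_{li}|=O(\min\{1,\rho_l/\rho_i'\}),\qquad|V_{il}|=O(\min\{1,\kappa\rho_i'/\rho_l\}).
\]
Moreover, $V$ is an $O(1)$-Lipschitz function of $\zeta'$.
\end{lemma}
\begin{proof}
Both $U$ and $V=U^{-1}$ have norm $O(1)$. The Jacobian of $\zeta$ with respect to $\zeta'$ has entries $U_{li}\rho_i'/\rho_l$. These are $O(1)$, and its determinant has absolute value $\Omega(1/\kappa)$, so its inverse has entries $O(\kappa)$. This proves the matrix bounds.

Since $|\det U|=\Omega(1)$, some permutation $\pi$ has $|U_{\pi(i)i}|=\Omega(1)$ for all $i$. Thus $\rho_i'=O(\rho_{\pi(i)})$. Both lists are sorted, so $\rho_i'=O(\rho_i)$, and comparing products gives $\rho_i=O(\kappa\rho_i')$. Finally, each chart's Jacobian is $O(1)$-Lipschitz in its own normalized coordinates, which gives the claim about $V$.
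\end{proof}

\subsection{Covering by boxes}

The next lemma is in the spirit of Yomdin--Gromov parametrization \cite{Yom87,Gro87} and Lipschitz cell decomposition \cite{Kur92,Paw08}. We need features of both, so we give a proof. The treatment of the parameter $\theta$ adapts Gromov's device of controlling a function along sections where its derivative is largest.

\begin{lemma}\label{lem:cover}
Let $\Omega\subseteq[-1,1]^d$ be tame. Let $f$ be a tame vector-valued function on $\Omega\times[-1,1]^e$ that is bounded by $O(1)$ and is $O(1)$-Lipschitz in its second argument $\theta$. For any constant $b$ there are $\Lambda^{O(1)}$ tame boxes such that:
\begin{enumerate}
\item[(a)] each has $\Phi(Q^+)\subseteq\Omega$, and their cores cover $\Omega$ up to volume $\tau^b$;
\item[(b)] on each $\Phi(Q^+)$, the function $f(\cdot,\theta)$ is $O(1)$-Lipschitz in $\zeta$, uniformly in $\theta$.
\end{enumerate}
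\end{lemma}
\begin{proof}
We use induction on $d$. The case $d=0$ is trivial. Tame null subsets of $\Omega$ may be removed freely.

\emph{The case $e=0$.} By partitioning, assume that $\Omega$ is open, $f$ is $C^2$, and each component of each $\partial_i^2f$ has constant sign. Let $r(w)$ be the $\ell_1$ distance from $w$ to the complement of $\Omega$. At a point of differentiability, $|\partial_ir|=1$ for any coordinate $i$ in which $w$ differs from a nearest point of the complement. Hence $\Omega$ is, up to a null set, a union of $O(1)$ pieces of the following form. After permuting and reflecting coordinates, the piece is an open cell on which $r$ is $C^2$ and $\partial_dr=1$. Writing $w=(\bar w,w_d)$, we have $r(w)=w_d-\alpha(\bar w)$ on this cell, with $|\nabla\alpha|\le\sqrt d$.

The part of the cell where $r<\tau^{b+1}$ has volume $O(\tau^{b+1})$. Cover the rest by $O(\Lambda)$ layers $\{s\le r\le\frac98s\}$. Let $\Omega_s\subset\R^{d-1}$ be the projection of one layer. For $\bar w\in\Omega_s$, the vertical segment $|w_d-\alpha(\bar w)-s|<\frac78s$ is at distance less than $s$ from a point of the layer, so it lies in $\Omega$. Each component of $f$ is bounded and convex or concave on this segment. Therefore $|\partial_df|=O(1/s)$ where $|w_d-\alpha(\bar w)-s|\le s/2$.

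We may thus apply the lemma in dimension $d-1$, with exponent $b+1$, to $\Omega_s$ and
\[
(\bar w,\theta)\mapsto\big(f(\bar w,\alpha(\bar w)+s+\theta s/2),\ \nabla\alpha(\bar w)\big).
\]
For each resulting chart $\bar\Phi$, add a coordinate of width $s/4$ and put
\[
\Phi(\bar z,z_d):=\big(\bar\Phi(\bar z),\ \alpha(\bar\Phi(\bar z))+s+z_d\big).
\]
These maps satisfy (a) and (b). The added shear and its inverse have norm at most $1+\sqrt d$, so the bounds involving $K$ hold. Since $\nabla\alpha$ is Lipschitz in normalized coordinates, $\|\partial_i\dd\Phi\|=O(1/\rho_i)$. To reduce this constant to $\eta$, cover $Q/2$ by the cores of $O(1)$ small homothetic copies of $Q$, and restrict $\Phi$ to each. Finally, reorder coordinates to sort the widths.

\emph{The case $e>0$.} We describe the argument for scalar $f$; for vector-valued $f$, collect the auxiliary functions from all components. Let $Z_w$ be the set of $\theta$ such that $f$ is $C^1$ near $(w,\theta)$. After removing a null set, $\Omega$ is open and every $Z_w$ is dense in $[-1,1]^e$. By the Lipschitz bound in $\theta$, the function $f$ is then continuous. For any tame section $\theta(w)\in Z_w$, the chain rule gives, almost everywhere,
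\begin{equation}\label{eq:chain}
(\nabla_wf)(w,\theta(w))=\nabla\big[f(w,\theta(w))\big]-\dd\theta(w)^\top(\nabla_\theta f)(w,\theta(w)).
\end{equation}
The norm of the right side has integral $O(1)$.

It follows that $Y_w:=\{\nabla_wf(w,\theta):\theta\in Z_w\}$ is bounded for almost every $w$. Otherwise, on a fixed set of positive volume, we could choose a section that makes \eqref{eq:chain} exceed any given number in norm, with complexity independent of that number.

When $Y_w$ is bounded, choose a basis of its span from $Y_w$ with at least half the supremal volume. Every element of $Y_w$ is a combination of this basis with coefficients in $[-2,2]$; this is a barycentric spanner \cite{AK08}. So there are tame sections $\theta_1,\dots,\theta_d$ whose gradients $\nabla_wf(w,\theta_l(w))$ have this spanning property. After removing a null set they are $C^1$.

Apply the case $e=0$ to all the functions $\theta_l(w)$ and $f(w,\theta_l(w))$. On each resulting box, \eqref{eq:chain} bounds the $\zeta$-gradient of $f$ by $O(1)$ at each $\theta_l(w)$, and hence at every $\theta\in Z_w$. Since $f$ is continuous and semialgebraic, this almost-everywhere bound gives (b).
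\end{proof}

\section{Obstructions of Bounded Complexity}\label{sec:obstructions}

In this section we prove that either a good potential exists or a single tame box rules it out. The main step is Proposition~\ref{prop:core}, which turns a distribution of splittings into a box.

\subsection{Refinement}

Fix numbers $\lambda_1,\dots,\lambda_J\ge\tau^{O(1)}$. A \emph{move} is a tuple $(w,\Delta_1,\dots,\Delta_J)$ of vectors in $\R^d$, and $w$ is its \emph{base}. A probability measure on moves is \emph{quiet} if there is $1\le A\lesssim1$ such that
\[
\E\,D_g(w+\Delta_j/A\,\|\,w)\lesssim\lambda_j\qquad\text{uniformly over test functions $g$ and $j\in[J]$.}
\]
It is \emph{admissible} if it is quiet and its base has density at most $\tau^{-O(1)}$. Increasing $A$ preserves the displayed bound. Conditioning on an event of probability $\gtrsim1$ preserves admissibility.

For a move based at $w=\Phi(z)\in B$, let $\xi_j=(\xi_{ij})_{i\in[d]}$ be the components of $\Delta_j$. By Lemma~\ref{lem:box}(b), a measure on such moves is quiet if and only if the law of $(z,\xi_1,\dots,\xi_J)$ is quiet.

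Put $\sigma_j(r):=\lambda_j+\sqrt{\lambda_jr}$. For positive $a,b,c,r$,
\begin{equation}\label{eq:sigma}
\sigma_j(cr)\le\max\{1,\sqrt c\}\,\sigma_j(r),\qquad\min\{1,a/b\}\,\sigma_j(b)\le\sigma_j(a^2/b).
\end{equation}
A move \emph{fits} $B$ if $|\xi_{ij}|\lesssim\sigma_j(\rho_i)$ for all $i,j$. Equivalently, $N_B(w,\Delta_j)\lesssim\lambda_j$ for all $j$. Whenever we say that a family of moves fits, the implied constants are uniform over the family.

\begin{lemma}[Refinement]\label{lem:refine}
Let $B\subseteq[-1,1]^d$ be a tame box, $\cM$ a tame set of moves based in $B$, and $\mu$ an admissible measure on $\cM$. There are a tame box $B'\preceq B$, a tame set $\cM'\subseteq\cM$, and numbers $s_{ij}\lesssim\sigma_j(\rho_i)$ with the following properties. Components are taken in $B$.
\begin{enumerate}
\item[(a)] Every move in $\cM'$ satisfies $s_{ij}/2\le\lambda_j+|\xi_{ij}|\le s_{ij}$. In particular, it fits $B$.
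\item[(b)] The set of bases of $\cM'$ is $B'$. Given a move in $\cM'$ based at $w$ and a point $\tilde w\in B'$, some move in $\cM'$ based at $\tilde w$ has $|\tilde\xi_{ij}-\xi_{ij}|=O(s_{ij}|\tilde\zeta'-\zeta'|)$ for all $i,j$.
\item[(c)] There is an admissible measure $\mu'\lesssim\mu$ on $\cM'$ whose base lies in the core of $B'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply quietness to a multiple of $h_B$. By Lemma~\ref{lem:box}(a) and Markov's inequality, moves of total mass at least $\frac12$ fit $B$. For these moves, $\lambda_j+|\xi_{ij}|$ lies between $\lambda_j$ and $\tau^{-O(1)}\lambda_j$. Dyadic pigeonholing gives $s_{ij}\lesssim\sigma_j(\rho_i)$ such that the tame set $\cM_0\subseteq\cM$ defined by the inequalities in (a) has mass $\gtrsim1$.

Let $\Omega$ be the set of bases of $\cM_0$. For $w\in\Omega$, let $Y(w)\subseteq[-1,1]^{dJ}$ consist of the arrays $(\xi_{ij}/s_{ij})$ of the moves in $\cM_0$ based at $w$. Apply Lemma~\ref{lem:cover} to
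\[
f(w,\theta):=\big(\dist(\theta,Y(w)),\ \zeta(w)\big).
\]
By the density bound, we can choose $b$ so that the uncovered bases have mass at most $\tau$. Hence, for one of the boxes $B'$, the moves of $\cM_0$ based in its core have mass $\gtrsim1$. Let $\mu'$ be $\mu$ conditioned on these moves, and let $\cM'$ consist of all moves of $\cM_0$ based in $B'$. The Lipschitz bound on the first component of $f$ gives (b). The bound on the second gives $B'\preceq B$.
\end{proof}

\subsection{Termination}

The moves produced by Lemma~\ref{lem:refine} fit $B$, but their bases fill only $B'$. We now find one box with both properties.

\begin{proposition}\label{prop:core}
Let $\cM$ be a tame set of moves based in $\ball$ that carries an admissible measure. Then there is a tame box $B$ such that every point of $B$ is the base of a move in $\cM$ that fits $B$. The complexity bound for $B$ is computable from that of $\cM$.
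\end{proposition}
\begin{proof}
Put $N:=d^2+d+1$. A \emph{stage} consists of the data $(B,B',\cM',\mu',s)$ from an application of Lemma~\ref{lem:refine} to a subset of $\cM$, and a number $\kappa>1$, such that
\[
|B|\le\kappa|B'|,\qquad\text{and each ratio $\rho_i/\rho_{i+1}$ is either at most $\kappa$ or at least $\kappa^N$.}
\]
Indices whose ratio is at least $\kappa^N$ are \emph{cuts}. They divide $[d]$ into consecutive \emph{blocks}, and we write $i\sim l$ for indices in the same block. We obtain a first stage by refining the cube $[-1,1]^d$ and taking $\kappa$ large enough.

We show that every stage yields either the desired box or a stage with more cuts. There are at most $d-1$ cuts, so this proves the proposition. Each stage uses a number of refinements depending only on $d$, and all thresholds enter definitions only as real parameters. This gives the computable complexity bound.

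\emph{Step 1: the stopping test.} Define
\[
E:=\max\Big\{2,\ \max_j\max_{i\sim l}\frac{s_{lj}}{\sigma_j(\rho_i')}\Big\},\qquad x:=E^{-2}.
\]
For $i\sim l$, Lemma~\ref{lem:nested} gives $\rho_l=O(\kappa^d\rho_i')$. Hence $E^2\lesssim\kappa^d$ by \eqref{eq:sigma}. Also $E\le\tau^{-O(1)}$.

Let $V$ convert components in $B$ to components in $B'$. We claim that, throughout $B'$,
\begin{equation}\label{eq:cross}
|V_{il}|\,s_{lj}\lesssim\sigma_j(\kappa^{2-N}\rho_i')\lesssim\sigma_j(x\rho_i')\qquad\text{whenever }i\not\sim l.
\end{equation}
If $l>i$, the first inequality holds because $\rho_l\le\kappa^{-N}\rho_i=O(\kappa^{1-N}\rho_i')$. If $l<i$, Lemma~\ref{lem:nested} and \eqref{eq:sigma} show that the left side is $\lesssim\sigma_j(\kappa^2(\rho_i')^2/\rho_l)$, and $\rho_i'/\rho_l=O(\kappa^{-N})$. The second inequality uses $N-2\ge d$ and $x\gtrsim\kappa^{-d}$.

It follows that every move in $\cM'$ has $|\xi_{ij}'|\le\sum_l|V_{il}|s_{lj}\lesssim E\,\sigma_j(\rho_i')$. If $E\le\Lambda^C$, then $B'$ is the desired box. Here $C$ is a large constant that we choose last; no implied constant in the construction of the stages depends on it. From now on assume $E>\Lambda^C$.

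\emph{Step 2: smoothing.} We construct an admissible measure $\tilde\mu$ on $\cM'$ whose base has density $O(E^{2d}/|B'|)$. Sample a move from $\mu'$, with base $\Phi'(z)$, and independently sample $u$ uniformly from $xQ'$. Since $z\in Q'/2$, the point $\tilde z:=z+u$ lies in $Q'$. By Lemma~\ref{lem:refine}(b) and semialgebraic choice, select a move in $\cM'$ based at $\Phi'(\tilde z)$ with $|\tilde\xi_{lj}-\xi_{lj}|=O(xs_{lj})$. Let $\tilde\mu$ be its law. Its base has the stated density. This density is at most $\tau^{-O(1)}$, because admissibility of $\mu'$ gives $|B'|\ge\tau^{O(1)}$.

To check quietness, write the new components in $B'$ as $\tilde\xi_j'=\xi_j'+\epsilon_j$. Then
\[
\epsilon_{ij}=\sum_l\big(\tilde V_{il}\tilde\xi_{lj}-V_{il}\xi_{lj}\big),
\]
where $\tilde V$ is the value of $V$ at the new base. By Lemma~\ref{lem:nested}, $\|\tilde V-V\|=O(x)$. So a term with $l\sim i$ is $O(xs_{lj})$, and
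\[
xs_{lj}\le xE\,\sigma_j(\rho_i')=\sqrt x\,\sigma_j(\rho_i')\le\sigma_j(x\rho_i').
\]
Terms with $l\not\sim i$ are bounded by \eqref{eq:cross}. Thus $|\epsilon_{ij}|\lesssim\beta_{ij}:=\sigma_j(x\rho_i')$.

Choose $A\lesssim1$ large enough for the quietness bound of $(z,\xi')$, and so that $|\epsilon_{ij}|/A\le\beta_{ij}/d$. For a test function $g$, convexity gives
\[
2D_g\big(\tilde z+\tilde\xi_j'/(2A)\,\big\|\,\tilde z\big)\le D_g(\tilde z+\xi_j'/A\,\|\,\tilde z)+D_g(\tilde z+\epsilon_j/A\,\|\,\tilde z).
\]
The first term has expectation $\lesssim\lambda_j$: condition on $u$ and apply quietness to $g(\cdot+u)$. For the second, $\epsilon_j/A$ lies in the convex hull of the vectors $\pm\beta_{ij}\mathbf e_i$, where $\mathbf e_i$ are the standard basis vectors. So the second term is at most
\[
\sum_i\big[g(\tilde z+\beta_{ij}\mathbf e_i)+g(\tilde z-\beta_{ij}\mathbf e_i)-2g(\tilde z)\big].
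\]
The $i$th summand lies in $[0,2\beta_{ij}]$. Its integral along any line parallel to $\mathbf e_i$ is at most $2\beta_{ij}^2$, since the slope of $g$ increases by at most $2$ along the line. Its average over $u_i$ is therefore at most
\[
\min\{2\beta_{ij},\ \beta_{ij}^2/(x\rho_i')\}\le4\lambda_j.
\]
Hence the law of $(\tilde z,\tilde\xi')$ is quiet, and so is $\tilde\mu$.

\emph{Step 3: a refinement that loses little volume.} Put $k_0:=3d^2N^d$. Starting from $B_0:=B'$, $\cM'$, and $\tilde\mu$, apply Lemma~\ref{lem:refine} successively $k_0$ times. This gives boxes $B_{k_0}\preceq\dots\preceq B_1\preceq B_0$. Each carries a probability measure $\lesssim\tilde\mu$, so Step 2 gives
\[
|B_k|\gtrsim E^{-2d}|B_0|\qquad(0\le k\le k_0).
\]
Since $E>\Lambda^C$, we have $|B_{k_0}|\ge E^{-3d}|B_0|$. Therefore some $k<k_0$ satisfies $|B_k|\le\kappa_0|B_{k+1}|$, where $\kappa_0:=E^{3d/k_0}$.

Let $\bar\rho$ be the widths of $B_k$. One of the $d$ disjoint intervals $(\kappa_0^{N^a},\kappa_0^{N^{a+1}})$, $0\le a<d$, contains none of the $d-1$ ratios $\bar\rho_i/\bar\rho_{i+1}$. Taking its left endpoint as the new $\kappa$ makes the refinement from $B_k$ to $B_{k+1}$ a stage. Since $\kappa_0^{N^d}=E^{1/d}$, every index with $\bar\rho_i/\bar\rho_{i+1}\ge E^{1/d}$ is a cut of the new stage.

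\emph{Step 4: the number of cuts increases.} Here $\kappa$ and the blocks refer to the old stage. By Lemma~\ref{lem:nested} and $E^2\lesssim\kappa^d$,
\begin{equation}\label{eq:widths}
\kappa^{-1-d^2}\rho_i\lesssim\bar\rho_i\lesssim\rho_i'\lesssim\rho_i\qquad(i\in[d]).
\end{equation}
At an old cut $i$ we get $\bar\rho_i/\bar\rho_{i+1}\gtrsim\kappa^{N-1-d^2}=\kappa^d\gtrsim E^2$. So every old cut remains a cut.

Now take $j$ and $i\sim l$ with $s_{lj}=E\,\sigma_j(\rho_i')$, and let $i_0$ be the first index of their block. Choose any move of the new stage. It belongs to $\cM'$ and fits $B_k\preceq B$. By Lemma~\ref{lem:refine}(a) and the bound on $U$ in Lemma~\ref{lem:nested},
\[
E\,\sigma_j(\rho_i')\le2(\lambda_j+|\xi_{lj}|)\lesssim\lambda_j+\sum_{r=1}^d\min\{1,\rho_l/\bar\rho_r\}\,\sigma_j(\bar\rho_r).
\]
A term with $r\ge i_0$ is at most $\sigma_j(\bar\rho_{i_0})$. For $r<i_0$, \eqref{eq:widths} gives $\bar\rho_r\gtrsim\kappa^d\rho_l$. By \eqref{eq:sigma}, that term is $\lesssim\sigma_j(\kappa^{-d}\rho_l)\lesssim\sigma_j(\rho_i')$. We conclude that
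\[
E\,\sigma_j(\rho_i')\lesssim\sigma_j(\rho_i')+\sigma_j(\bar\rho_{i_0}).
\]
Since $E>\Lambda^C$, this and \eqref{eq:sigma} force $\bar\rho_{i_0}\gtrsim E^2\rho_i'\gtrsim E^2\bar\rho_i$, and so $\bar\rho_{i_0}/\bar\rho_i\ge E$. Some consecutive ratio between $i_0$ and $i$ is then at least $E^{1/d}$. This is a new cut inside an old block.
\end{proof}

\subsection{Potentials versus obstructions}

We return to the body $W$ of Section~\ref{sec:potentials}. An affine map $L$ acts on a splitting by acting on its points.

\begin{definition}[Obstruction]\label{def:obstruction}
Let $G$ be a real function on splittings in $W$. An \emph{obstruction} for $G$ consists of an invertible affine map $L$ with $L(3\ball)\subseteq W$, and a box $B\subseteq\ball$, with the following property. Every $w\in B$ is the mean of a splitting $M=(p_j,w+\Delta_j)_j$ such that $LM$ lies in $W$ and
\[
G(LM)>\sum_jp_jN_B(w,\Delta_j).
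\]
Its complexity is that of the chart of $B$.
\end{definition}

\begin{proposition}\label{prop:dichotomy}
There is $c_0>0$, depending only on $d$, such that the following hold.
\begin{enumerate}
\item[(a)] If $G$ has an obstruction, then no convex $h:W\to[0,c_0]$ satisfies $\gap_h\ge G$.
\item[(b)] Let $W$ be tame. Let $G$ be tame, bounded by $O(1)$, and $O(1)$-Lipschitz in the points of the splitting. There is $c_1$, computable from the complexities of $W$ and $G$, with this property: if $G$ has no obstruction of complexity at most $c_1$, then some convex $h$ on $W$ satisfies $0\le h\lesssim1$ and $\gap_h\ge G-O(\tau)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Suppose such an $h$ exists, and change coordinates so that $L$ is the identity. Then $h$ is $c_0$-Lipschitz on $2\ball$. The function
\[
g(w):=\min_{w'\in2\ball}\{h(w')+c_0|w-w'|\}+c_0\dist(w,\ball)
\]
is $2c_0$-Lipschitz, equals $h$ on $\ball$, and is at least $h$ on $W$. Extend $\Phi$ as in Lemma~\ref{lem:box}, and choose a positive $c=O(c_0)$ so that $g\circ\Phi$ is $(c/2)$-Lipschitz. Since $H(z)\ge|z|$, the function $g\circ\Phi-cH$ attains its maximum at some $z$. There $|\partial_iH(z)|\le\frac12$ for all $i$, so $z\in Q$. Thus $w=\Phi(z)\in B$ is a global maximizer of $g-ch_B$. The splitting supplied by the obstruction at $w$ satisfies
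\[
G(M)\le\gap_h(M)\le\gap_g(M)\le c\,\gap_{h_B}(M)\le O(c_0)\sum_jp_jN_B(w,\Delta_j).
\]
This is a contradiction when $c_0$ is small.

(b) It suffices to find $h$ on $W_\tau$ with $\gap_h\ge G-\tau$ for splittings in $W_\tau$. Composing with the homothety $W\to W_\tau$ then loses only $O(\tau)$. We build local potentials and glue them using the barrier $F$.

\emph{Local potentials.} We claim that there is $P\lesssim1$ with the following property. For every $x\in W_\tau$, some convex $g_x$ that is $1$-Lipschitz in $\|\cdot\|_x$ satisfies
\begin{equation}\label{eq:local}
P\gap_{g_x}(M)\ge G(M)-\tau\qquad\text{for all splittings in $W_\tau$ with mean in $\cE_x(\tfrac18)$.}
\end{equation}
Let $L$ be an affine map taking $\ball$ onto $\cE_x(\frac14)$, and work in the coordinates it defines. The means then lie in $\ball/2$, and all steps $\Delta_j$ have length $O(1/\tau)$. Only splittings with $G\ge\tau$ matter. Divide them into $\Lambda^{O(1)}$ classes, on each of which
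\[
\beta\le G\le2\beta,\qquad\pi_j\le\max\{p_j,\tau^4\}\le2\pi_j\quad(j\in[J])
\]
for some $\beta\ge\tau$ and $\pi_j$. Let $P_0$ be a large power of $\Lambda$. It suffices to find, for each class, a convex $1$-Lipschitz $g$ with $\gap_g\ge2\beta/P_0$ on that class. We can then add these functions and rescale.

Suppose some class has no such $g$. The convex $1$-Lipschitz functions that vanish at $0$ form a convex set, which is compact under locally uniform convergence. By compactness and the minimax theorem, some finitely supported probability measure on the class has $\E\gap_g\le2\beta/P_0$ for all such $g$. Put
\[
\lambda_j:=\frac{2\beta}{P_0\pi_j}\ge\tau^2.
\]
For a test function, $\gap_g=\sum_jp_jD_g(w+\Delta_j\|w)$. If $p_j\ge\tau^4$, the $j$th divergence is at most $\gap_g/\pi_j$. Otherwise $\pi_j\le\tau^4$, and it is at most $2|\Delta_j|\le\lambda_j$. Hence its expectation is at most $2\lambda_j$, and the induced measure on moves is quiet.

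Translate the whole splitting by an independent uniform vector in $\tau^2\ball$. This preserves quietness and makes the measure admissible. The points remain in $W$, and the gain remains at least $\beta/2$. Let $\cM$ be the tame set of moves based in $\ball$ that come from a splitting in $W$ with gain at least $\beta/2$ and all $p_j\le2\pi_j$. Proposition~\ref{prop:core} gives a tame box $B\subseteq\ball$, each point of which is the mean of such a splitting with
\[
\sum_jp_jN_B(w,\Delta_j)\lesssim\sum_j\pi_j\lambda_j\lesssim\beta/P_0.
\]
The implied constants and the complexity bound $c_1$ for $B$ do not depend on $P_0$. When $P_0$ is a large enough power of $\Lambda$, the pair $(L,B)$ is an obstruction. This contradiction proves \eqref{eq:local}.

\emph{Gluing.} Choose a maximal set of centers $x\in W_\tau$ whose ellipsoids $\cE_x(\frac1{40})$ are disjoint. By comparability of nearby norms, the ellipsoids $\cE_x(\frac18)$ cover $W_\tau$. By a volume comparison, each point lies in $O(1)$ of the ellipsoids $\cE_x(\frac12)$. Normalize $g_x(x)=0$, and put
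\[
b_x(w):=\max\{0,\ 1+g_x(w)-8\|w-x\|_x^2\}.
\]
This function takes values in $[0,2]$, is supported in the interior of $\cE_x(\frac12)$, and is positive on $\cE_x(\frac14)$. Moreover, $b_x+8\|\cdot-x\|_x^2$ is convex. So for a large constant $C_1$, the function $h_0:=C_1F+\sum_xb_x$ is convex on the interior of $W$, and $h_0-g_x$ is convex on $\cE_x(\frac14)$ for each center $x$.

Let $h_1:=h_0+C_2F$ for another large constant $C_2$. Consider a splitting in $W_\tau$ with mean $w\in\cE_x(\frac18)$. Choose subgradients of $g_x$ and $h_0-g_x$ at $w$, and use their sum as a subgradient of $h_0$. Define Bregman divergences from $w$ with these subgradients. If $\|\Delta_j\|_x\le\frac18$, then $D_{h_0}(w+\Delta_j\|w)\ge D_{g_x}(w+\Delta_j\|w)$. Otherwise,
\[
C_2D_F(w+\Delta_j\|w)\ge2\|\Delta_j\|_x\ge D_{g_x}(w+\Delta_j\|w).
\]
Averaging over $j$ gives $\gap_{h_1}\ge\gap_{g_x}$. Finally, $h_1$ varies by $O(\Lambda)$ on $W_\tau$. By \eqref{eq:local}, we may take $h:=P(h_1-\min_{W_\tau}h_1)$.
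\end{proof}

\section{The Exponent Region}\label{sec:region}

In this section we prove Theorem~\ref{thm:inf1} and apply it to recalibration.

\subsection{Main result}

\begin{theorem}\label{thm:main}
The exponent region $\Gamma$ of a semialgebraic instance of Problem~\ref{prob:main} is a nonempty, upward closed, finite union of rational polytopes. There is a constant $C$ such that, for every $T\ge3$:
\begin{enumerate}
\item[(a)] for every $\gamma\in\Gamma$, the budget $CT^\gamma\log^CT$ is $T$-feasible;
\item[(b)] every $T$-feasible budget $R$ satisfies $R\ge T^\gamma/C$ for some $\gamma\in\Gamma$.
\end{enumerate}
There is an algorithm that outputs $\Gamma$, given an instance described by polynomials with real algebraic coefficients.
\end{theorem}
\begin{proof}
For real $T\ge1$ and $R\in[1,T]^m$, consider the gain $c_0(G_R-1/T)$. These gains satisfy the hypotheses of Proposition~\ref{prop:dichotomy}(b) uniformly, so a single $c_1$ serves for all of them. Call $(R,T)$ \emph{unobstructed} if this gain has no obstruction of complexity at most $c_1$. We have two implications.
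\begin{enumerate}
\item If $T$ is an integer and $R$ is $T$-feasible, then $(R,T)$ is unobstructed. This follows from Lemma~\ref{lem:duality}(a) and Proposition~\ref{prop:dichotomy}(a).
\item If $(R,T')$ is unobstructed and $T=\Theta(T')$ is a large integer, then $R\log^{O(1)}T$ is $T$-feasible. This follows from Proposition~\ref{prop:dichotomy}(b) with $\tau=1/T'$, and Lemma~\ref{lem:duality}(b).
\end{enumerate}

Define
\[
\cS:=\{(R,T):R\in[1,T]^m,\ \text{and $(R',T)$ is unobstructed for some }\one\le R'\le R\}.
\]
A chart of complexity at most $c_1$ is specified by one of finitely many formulas and a bounded number of real coefficients. Definitions~\ref{def:box} and~\ref{def:obstruction} are first-order conditions on these coefficients, the widths, $L$, and $(R,T)$. Hence $\cS$ is semialgebraic. It contains $(T\one,T)$ for every integer $T\ge1$.

By Lemma~\ref{lem:log}, $\log\cS$ is at finite Hausdorff distance from a finite union $\Sigma$ of rational polyhedral cones. Since $\log\cS$ lies in the closed cone $\{(x,s):0\le x\le s\one\}$, so does $\Sigma$. Thus
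\[
\Sigma=\{s(\gamma,1):s\ge0,\ \gamma\in\Gamma\}
\]
for a nonempty finite union $\Gamma\subseteq[0,1]^m$ of rational polytopes. Suppose $\gamma\in\Gamma$ and $\gamma\le\gamma'\le\one$. By the definition of $\cS$, the ray through $(\gamma',1)$ stays within bounded distance of $\log\cS$, and so it lies in $\Sigma$. Therefore $\Gamma$ is upward closed.

Bounded horizons can be absorbed into $C$, so assume that $T$ is large. For $\gamma\in\Gamma$ there is $(R,T')\in\cS$ with $T'=\Theta(T)$ and $R=\Theta(T^\gamma)$. The second implication gives (a). If $R$ is $T$-feasible, then so is its coordinatewise truncation $\bar R$ at $T$. By the first implication, $(\log\bar R,\log T)$ is within $O(1)$ of some $s(\gamma,1)\in\Sigma$. Then $\log\bar R=\gamma\log T+O(1)$, which gives (b). Since $\Gamma$ is compact and upward closed, (a) and (b) identify it as the exponent region.

For the last claim, $c_1$ is computable, and $\eta$ and $c_0$ can be taken to be rational numbers computable from $d$. So we can write down a formula for $\cS$. Enumerate all pairs consisting of a finite union of rational polytopes in $[0,1]^m$ and a positive integer $C'$. For each pair, test whether the corresponding union of cones is within $\ell_\infty$ Hausdorff distance $\log C'$ of $\log\cS$. Exponentiation turns rational linear inequalities into monomial inequalities, so this is a first-order statement about the reals and is decidable. The search terminates. Its answer is $\Gamma$, because closed cones at finite Hausdorff distance are equal.
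\end{proof}

Excesses are subadditive over consecutive time intervals. Restarting the learner in (a) at powers of two therefore gives a single learner with $X_t^{(i)}=\widetilde O(t^{\gamma_i})$ for all $i$ and $t$.

\subsection{Recalibration}

Consider prediction with a fixed number $k$ of classes. In each round the learner sees a hint $q$, which is a probability vector or a fixed number of such vectors. It chooses a finitely supported distribution over forecasts $p$, and then sees a label $y\in[k]$. Objective $i$ has a compact semialgebraic distinguisher set and a bounded semialgebraic map $\phi^{(i)}(p,q,y)$. Its payoff is the mean of $\phi^{(i)}$ under the chosen distribution, as in the mixed-action formulation of \cite{HTY26b}.

For example, $\phi^{(i)}=\ell(p,y)-\ell(q,y)$ with $\cU^{(i)}=\{1\}$ gives the excess Brier, spherical, or zero-one loss. For binned confidence calibration, let $\hat y$ be the first class maximizing $p$. Place the residual $p_{\hat y}-\mathbb{I}_{y=\hat y}$ in the coordinate of the bin containing $p_{\hat y}$, and take $\cU^{(i)}$ to be a cube.

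\begin{corollary}\label{cor:recal}
For any fixed finite collection of such objectives, all conclusions of Theorem~\ref{thm:main} hold.
\end{corollary}
\begin{proof}
Let $\cA_q$ be the closed convex hull of the arrays $(\phi^{(i)}(p,q,y))_{i,y}$ as $p$ varies. These sets form a semialgebraic family by Carath\'eodory's theorem, and the payoffs are coordinate projections. So Theorem~\ref{thm:main} applies. In round $t$, any point of $\cA_q$ can be approximated within $2^{-t}$ by a finitely supported distribution over forecasts. This changes each excess by $O(1)$.
\end{proof}

\section{Realizing Every Region}\label{sec:converse}

In this section we prove Theorem~\ref{thm:inf2}. Fix an upward closed finite union of rational polytopes $\Gamma\subseteq[0,1]^m$ that contains $\frac12\one$. Zero payoffs realize $\Gamma=[0,1]^m$, so assume that $\Gamma$ is smaller. Every $\alpha\in[0,1]^m\setminus\Gamma$ has a coordinate below $\frac12$.

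In our instance, each context is designed to exclude one such $\alpha$. The learner must either face a two-expert problem in one objective, or avoid it by paying a fee in an objective of its choice.

\begin{construction}\label{con:converse}
A context is a triple $(\delta,r,\iota)$ with $0<\delta\le\frac12$, where $r_i=\delta^{-\alpha_i}$ for some $\alpha\in[0,1]^m\setminus\Gamma$, and $\iota\in[m]$ satisfies $\alpha_\iota<\frac12$. An action consists of a probability vector $(a_0,\dots,a_m)$ and a number $b\in[0,a_0]$. We require $a_i=0$ whenever $\alpha_i=1$. Outcomes are $y\in\{-1,1\}$.

Each objective has three payoff coordinates, and its distinguishers are the three standard basis vectors. The \emph{fee coordinate} of objective $i$ is $\delta r_ia_i$. Its two \emph{expert coordinates} are zero unless $i=\iota$, in which case they are
\[
r_\iota\big(\sqrt\delta\,y\,(b-xa_0)-\delta\big),\qquad x\in\{0,1\}.
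\]
\end{construction}

All payoff coordinates have absolute value at most $2$, and rescaling them does not change the region. A rational linear inequality in $\alpha$ is a monomial inequality in $(\delta,r)$, so the instance is semialgebraic.

\begin{lemma}\label{lem:conv_upper}
If $\gamma\in\Gamma$, then a budget $O(T^\gamma\log^2T)$ is $T$-feasible in Construction~\ref{con:converse}.
\end{lemma}
\begin{proof}
Since $\Gamma$ is upward closed, every context has an index $i$ with $\gamma_i>\alpha_i$. To \emph{pay} means to play $a_i=1$ for such an index. Paying adds $\delta^{1-\alpha_i}$ to the fee coordinate of $i$, and it lowers both expert coordinates of $\iota$ by $r_\iota\delta$.

Always pay when $\delta\le1/T$. Each such fee is at most $T^{\gamma_i-1}$. Divide the other contexts into $O(\log^2T)$ classes according to $\iota$ and dyadic ranges $\delta\in[\bar\delta,2\bar\delta]$ and $r_\iota\in[\bar r,2\bar r]$. Pay in the first $\lceil2/\bar\delta\rceil$ rounds of each class. Each of these fees is at most $2\bar\delta T^{\gamma_i}$, so a class costs objective $i$ a total fee of $O(T^{\gamma_i})$.

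Let $S_0,S_1$ be the contributions of a class to the expert coordinates. After its paid rounds, both are at most $-2\bar r$. With $\nu:=1/(2\bar r)$, the potential $\nu^{-1}\log(e^{\nu S_0}+e^{\nu S_1})$ is then negative. In later rounds of the class, play $a_0=1$ and $b=e^{\nu S_1}/(e^{\nu S_0}+e^{\nu S_1})$. By Hoeffding's lemma, the potential changes by at most $\nu r_\iota^2\delta/8-r_\iota\delta\le0$. So the expert coordinates never become positive.
\end{proof}

\begin{lemma}\label{lem:conv_lower}
If $\gamma\in[0,1]^m\setminus\Gamma$, then $\gamma$ is not in the exponent region of Construction~\ref{con:converse}.
\end{lemma}
\begin{proof}
Since $\Gamma$ is closed, there is $\varepsilon>0$ such that $\alpha_i:=\min\{1,\gamma_i+\varepsilon\}$ defines a point outside $\Gamma$. Use a context with this $\alpha$ and $\delta=1/(16T)$ in every round. Draw the outcomes independently and uniformly.

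Suppose a learner meets budgets $T^{\gamma_i+o(1)}$. For each $i\in[m]$, either $a_{t,i}=0$ always, or the fee coordinate forces $\sum_ta_{t,i}=o(T)$. Hence $\sum_t(1-a_{t,0})=o(T)$, uniformly over outcome sequences. By Khintchine's inequality and orthogonality of martingale differences,
\[
\E\Big|\sum_ta_{t,0}y_t\Big|\ge\E\Big|\sum_ty_t\Big|-\Big(\E\sum_t(1-a_{t,0})^2\Big)^{1/2}\ge\sqrt{T/2}-o(\sqrt T).
\]
The expert totals $S_0,S_1$ of objective $\iota$ both have mean $-r_\iota/16$. Their difference is $r_\iota\sqrt\delta\sum_ta_{t,0}y_t$. Therefore
\[
\E X_T^{(\iota)}\ge\E\max\{S_0,S_1\}\ge r_\iota\Big(\frac1{8\sqrt2}-\frac1{16}-o(1)\Big)=\Omega(T^{\gamma_\iota+\varepsilon}),
\]
which contradicts the budget.
\end{proof}

\begin{theorem}\label{thm:converse}
A set $\Gamma\subseteq[0,1]^m$ is the exponent region of an approachable semialgebraic instance if and only if it is an upward closed finite union of rational polytopes that contains $\frac12\one$.
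\end{theorem}
\begin{proof}
Lemmas~\ref{lem:conv_upper} and~\ref{lem:conv_lower} realize every such set. The instance is approachable because $\frac12\one\in\Gamma$.

For the other direction, Theorem~\ref{thm:main} leaves only Blackwell's bound $\frac12\one\in\Gamma$, which we recover as follows. Apply Lemma~\ref{lem:duality}(a) to equal budgets of size $o(T)$, and let $T\to\infty$. This shows that $G_\one\le0$ on splittings whose points all coincide. By the Lipschitz bound on the gain, every splitting then satisfies
\[
G_{\sqrt T\one}(M)\le O\Big(T^{-1/2}\sum_jp_j|w_j-w|\Big)\le O\big(\gap_{|\cdot|^2}(M)+1/T\big).
\]
By Lemma~\ref{lem:duality}(b), a budget $O(\sqrt T)\one$ is $T$-feasible.
\end{proof}

\begin{thebibliography}{EKMW08}
\small

\bibitem[ABH11]{ABH11} J. Abernethy, P. Bartlett, and E. Hazan. Blackwell approachability and no-regret learning are equivalent. In \emph{COLT}, 2011.

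\bibitem[AK08]{AK08} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 74, 2008.

\bibitem[Ale13]{Ale13} D. Alessandrini. Logarithmic limit sets of real semi-algebraic sets. \emph{Adv. Geom.}, 13, 2013.

\bibitem[AM95]{AM95} R. Aumann and M. Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.

\bibitem[BFP$^+$14]{BFP14} G. Bart\'ok, D. Foster, D. P\'al, A. Rakhlin, and C. Szepesv\'ari. Partial monitoring: classification, regret bounds, and algorithms. \emph{Math. Oper. Res.}, 39, 2014.

\bibitem[BK76]{BK76} T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. \emph{Math. Oper. Res.}, 1, 1976.

\bibitem[Bla56]{Bla56} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6, 1956.

\bibitem[BM88]{BM88} E. Bierstone and P. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67, 1988.

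\bibitem[BPR06]{BPR06} S. Basu, R. Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2006.

\bibitem[CHJL26]{CHJL26} Y. Chen, Z. Huang, M. Jordan, and H. Luo. Calibeating made simple. arXiv:2603.22167, 2026.

\bibitem[DMM$^+$24]{DMM24} C. Dann, Y. Mansour, M. Mohri, J. Schneider, and B. Sivan. Rate-preserving reductions for Blackwell approachability. arXiv:2406.07585, 2024.

\bibitem[EKMW08]{EKMW08} E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs.\ regret to the average. \emph{Mach. Learn.}, 72, 2008.

\bibitem[Gen15]{Gen15} F. Gensbittel. Extensions of the Cav(u) theorem for repeated games with incomplete information on one side. \emph{Math. Oper. Res.}, 40, 2015.

\bibitem[Gro87]{Gro87} M. Gromov. Entropy, homology and semialgebraic geometry. \emph{Ast\'erisque}, 145--146, 1987.

\bibitem[HTY26a]{HTY26a} L. Hu, K. Tian, and C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577, 2026.

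\bibitem[HTY26b]{HTY26b} L. Hu, K. Tian, and C. Yang. Optimal recalibration of an online predictor. arXiv:2607.19689, 2026.

\bibitem[KE17]{KE17} V. Kuleshov and S. Ermon. Estimating uncertainty online against an adversary. In \emph{AAAI}, 2017.

\bibitem[Koo13]{Koo13} W. Koolen. The Pareto regret frontier. In \emph{NeurIPS}, 2013.

\bibitem[Kur92]{Kur92} K. Kurdyka. On a subanalytic stratification satisfying a Whitney property with exponent 1. In \emph{Real Algebraic Geometry}, Lecture Notes in Math.\ 1524, 1992.

\bibitem[Lat15]{Lat15} T. Lattimore. The Pareto regret frontier for bandits. In \emph{NeurIPS}, 2015.

\bibitem[MP13]{MP13} S. Mannor and V. Perchet. Approachability, fast and slow. In \emph{COLT}, 2013.

\bibitem[MSZ15]{MSZ15} J.-F. Mertens, S. Sorin, and S. Zamir. \emph{Repeated Games}. Cambridge University Press, 2015.

\bibitem[Nes04]{Nes04} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

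\bibitem[NN94]{NN94} Y. Nesterov and A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem[OKS24]{OKS24} P. Okoroafor, R. Kleinberg, and W. Sun. Faster recalibration of an online predictor via approachability. In \emph{AISTATS}, 2024.

\bibitem[Paw08]{Paw08} W. Paw{\l}ucki. Lipschitz cell decomposition in o-minimal structures I. \emph{Illinois J. Math.}, 52, 2008.

\bibitem[San15]{San15} F. Sandomirskiy. On repeated zero-sum games with incomplete information and asymptotically bounded values. arXiv:1509.01727, 2015.

\bibitem[SNL14]{SNL14} A. Sani, G. Neu, and A. Lazaric. Exploiting easy data in online optimization. In \emph{NeurIPS}, 2014.

\bibitem[vdD98]{vdD98} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[Yom87]{Yom87} Y. Yomdin. Volume growth and entropy. \emph{Israel J. Math.}, 57, 1987.

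\bibitem[Zam71]{Zam71} S. Zamir. On the relation between finitely and infinitely repeated games with incomplete information. \emph{Internat. J. Game Theory}, 1, 1971.

\end{thebibliography}
\end{document}
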